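# Exact Model Selection in Dynamic Regressions beyond Square Root Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact recovery of $k$ signals among $n$ candidate regressors from $T$ observations, when errors may feed back into future regressors. We first show that least squares selection meets a barrier near $k=\sqrt{T\log n}$. Beyond it, in a stationary Gaussian model with uncorrelated regressors, Boosting with Multiple Testing fails for all signal strengths, and best subset selection can miss signals of order $k/T$. We then give a polynomial time stepwise procedure that recovers signals of order $\sqrt{\log n/T}$ whenever $(k+\log n)\log n=o(T)$. It requires sub Gaussian martingale difference errors, concentration of sample second moments, a sparse eigenvalue bound and a consistent estimate of the error scale $\sigma$. It requires no model for the feedback. For uncorrelated or equicorrelated regressors with $k=o(n)$, the procedure attains the boundary $\sigma(\sqrt{2\log n}+\sqrt{2\log k})/\sqrt T$, in units of idiosyncratic standard deviation. No method can improve on this constant, even with strictly exogenous regressors. Under conditional homoskedasticity, linear contrasts of the selected coefficients are asymptotically normal over the same range of $k$.

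## 1. Introduction

In most time series regressions, today's error affects tomorrow's regressors. Lagged outcomes, policy instruments and asset prices all respond to past shocks. The usual assumption is therefore weak exogeneity: the error has mean zero given current and past regressors, but not given future ones.

The optimality theory of variable selection has been developed under strict exogeneity. For independent standard Gaussian regressors, the benchmark signal size for exact recovery is

$$
\tau^*=\sigma\,\frac{\sqrt{2\log n}+\sqrt{2\log k}}{\sqrt T},\tag{1}
$$

and signals of this order can be recovered with $k$ nearly as large as $T/\log n$. See Butucea et al. (2018) and Gao and Stoev (2020) for sequence models, and Ndaoud and Tsybakov (2020), Roy et al. (2022) and Gao and Aragam (2025) for regression.

The guarantees for dynamic regressions are much weaker. Kapetanios, Sarafidis and Ventouri (2026), henceforth KSV, propose Boosting with Multiple Testing (BMT), which builds on Chudik et al. (2018) and admits one significant regressor at a time. They prove exact recovery for fixed $k$, and for $k=o(\sqrt{T/\log n})$ under further conditions. Their results require signals to dominate correlated proxies and use an unspecified large critical value exponent. They leave open whether the sparsity rate is optimal, and their inference theorem is confined to fixed $k$.

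Other approaches have similar limits. Euclidean error bounds for the Lasso permit nearly linear sparsity (Basu and Michailidis, 2015), but imply exact recovery only for signals of order $\sqrt{k\log n/T}$. Online debiasing requires $k=o(\sqrt T/\log n)$ (Deshpande et al., 2019). There is also reason to suspect a real obstruction. When signal and noise may be chosen after seeing the design, optimal coordinatewise accuracy requires about $k^2$ observations (Chen et al., 2026).

We show that under weak exogeneity the square root barrier is real for least squares, and that a different estimating equation removes it. There are three sets of results.

First, we construct a procedure, BMT with feedback correction (BMT-F), that recovers the true model at signal strength of order $\sqrt{\log n/T}$ when $(k+\log n)\log n=o(T)$ (Theorem 1). The assumptions are sub Gaussian martingale difference errors, concentration of sample second moments, a sparse eigenvalue bound and a consistent scale estimate. There is no dominance condition or bound on the number of proxies, and the critical value exponent is explicit. For uncorrelated or equicorrelated regressors with $k=o(n)$, the procedure attains (1), adjusted for idiosyncratic variance (Corollary 1). In these designs feedback does not change the leading constant for exact recovery.

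Second, under the same conditions and conditional homoskedasticity, the final estimator is asymptotically normal. Its variance can be made that of least squares with a known model and no feedback (Theorem 2).

Third, we give a stationary Gaussian model in which BMT fails once $k$ exceeds a constant multiple of $\sqrt{T\log n}$, however strong the signals. In the same model, best subset selection misses signals far above (1) (Theorem 3).

Several ingredients come from earlier work. Mikusheva and Sølvsten (2023) identified the least squares bias that drives Theorem 3, and corrected it for a known model with linear feedback. Our search is a forward and backward method in the tradition of Zhang (2011) and of the retesting procedures of KSV; see also Kozbur (2020). Its objective has the form of the surrogate loss of Jordan et al. (2019). The correction runs updates backwards in time, as in Jain et al. (2021). It is a block version of the predictable weighting of Deshpande et al. (2018) and Khamaru et al. (2021).

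Those corrections work for a set of regressors fixed in advance. A selected set depends on the whole sample, so the weights are no longer predictable. A selected set can also omit exactly the signals that the bias conceals. The main step of this paper shows that both defects cost an amount governed by the *current selection mistakes*, with a vanishing multiplier. Alternating correction and selection on the same data therefore drives the number of mistakes to zero.

Section 2 defines the procedure, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

**Notation.** Limits are taken as $T,n\to\infty$, and the model may change with $T$. Constants $C,C_0,C_1,\ldots$ do not depend on $T$, and $C$ may change between occurrences. The space $\mathbb R^A$ consists of the vectors in $\mathbb R^n$ supported on $A$. A vector is $M$ sparse if it has at most $M$ nonzero entries. We write $\|v\|$ for the Euclidean norm, $\|v\|_H=(v'Hv)^{1/2}$, and $\operatorname{dist}_H$ for the corresponding distance.

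## 2. Setup

The data satisfy

$$
y_t=x_t'\beta+u_t,\qquad x_t\in\mathbb R^n,\qquad t=1,\ldots,T.\tag{2}
$$

A known, possibly empty, set $Z$ indexes controls that are always included. The other regressors are candidates, and those with nonzero coefficients are signals. Let $S=Z\cup\{j:\beta_j\ne0\}$ and $k=|S|\geq1$. For a set $A\supseteq Z$, the selection mistakes are $\Delta_A=(A\setminus S)\cup(S\setminus A)$. For a time interval $I$, put

$$
G_I=|I|^{-1}\sum_{t\in I}x_tx_t',\qquad g_I=|I|^{-1}\sum_{t\in I}x_ty_t .
$$

Choose $\theta\in(0,1/3]$, and set $L=\lceil\log n\rceil$ and $\ell=\lfloor\theta T/L\rfloor$. Divide the sample, in time order, into three parts:

- The initial segment $I_0$ has $\lfloor\theta T\rfloor$ observations and gives $\Gamma=G_{I_0}$.
- The main segment $I_1$ has $T_1=T-\lfloor\theta T\rfloor-L\ell\geq(1-2\theta)T$ observations and gives $(G,g)=(G_{I_1},g_{I_1})$.
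- The final blocks $B_1,\ldots,B_L$ have $\ell$ observations each and give $(G_i,g_i)=(G_{B_i},g_{B_i})$.

Let $\widehat\sigma$ estimate the error scale. For fixed $\alpha_0\in(0,1)$ and $\delta>0$, the threshold is

$$
\lambda=\frac{\widehat\sigma}{\sqrt{T_1}}\,\Phi^{-1}\!\Big(1-\frac{\alpha_0}{2n^\delta}\Big)=(1+o(1))\,\widehat\sigma\sqrt{\frac{2\delta\log n}{T_1}} .
$$

**The search.** Given a positive semidefinite matrix $H$ and a vector $h$, let $Q(b)=b'Hb-2b'h$. Denote its minimiser over $\mathbb R^A$ by $b^A$ and its minimum by $Q(A)$. For $j\notin A$, the gain from admitting $j$ is $Q(A)-Q(A\cup\{j\})$. For $j\in A\setminus Z$, the loss from deleting $j$ is $Q(A\setminus\{j\})-Q(A)$. When $(H,h)=(G,g)$, these are rescaled squared $t$ ratios.

At level $\mu$, repeat the following step. If some loss is below $\mu^2$, delete the variable with the smallest loss. Otherwise, if some gain exceeds $(1+T^{-1})\mu^2$, admit the variable with the largest gain. If neither move is available, the set is *stable at $\mu$*.

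The procedure $\operatorname{Search}(H,h)$ starts from $Z$, at the smallest level $2^i\lambda$, $i\in\{0,1,\ldots\}$, at which $Z$ is stable. It halves the level whenever a stable set is reached. It returns $(A,b^A)$ once $A$ is stable at $\lambda$. Ties are resolved by index. If a required inverse does not exist, here or below, the output is $(Z,0)$.

**The correction.** For $W\supseteq Z$, let $P_W$ be $\Gamma_{WW}^{-1}$ padded with zeros to an $n\times n$ matrix, and define

$$
F_i^W(b)=b+P_W(g_i-G_ib),\qquad i=1,\ldots,L .
$$

BMT-F starts from $(A_0,b_0)=\operatorname{Search}(G,g)$. For $r=1,\ldots,L+1$, it sets $W=A_{r-1}$ and computes

$$
\widetilde b_r=F_1^W\circ\cdots\circ F_L^W(b_{r-1}),\qquad
(A_r,b_r)=\operatorname{Search}\big(\Gamma,\;g+(\Gamma-G)\widetilde b_r\big).\tag{3}
$$

The output is $(\widehat S,\widehat\beta)=(A_{L+1},b_{L+1})$. In (3), the latest block is applied first. Every round uses the same blocks.

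To see the purpose of (3), put $\xi=g-G\beta=T_1^{-1}\sum_{t\in I_1}x_tu_t$. The least squares error in the true model is $G_{SS}^{-1}\xi_S$. This is not a martingale sum, because $G$ contains regressors dated after $u_t$. In contrast, $\Gamma_{SS}^{-1}\xi_S$ is a martingale sum. The identity

$$
g+(\Gamma-G)\widetilde b_r=\Gamma\beta+\xi+(\Gamma-G)(\widetilde b_r-\beta)\tag{4}
$$

shows that $G$ can be replaced by $\Gamma$ at the price of the last term. For a fixed $W\supseteq S$, the reverse ordering makes that term a small martingale sum, up to a negligible remainder.

## 3. Theoretical Results

### 3.1 Assumptions

Let $K<\infty$ and $\phi\in(0,1]$ be fixed.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$ measurable and $u_t$ is $\mathcal F_t$ measurable. For some $\sigma>0$ and all real $s$,

$$
E(u_t\mid\mathcal F_{t-1})=0,\qquad E(u_t^2\mid\mathcal F_{t-1})\le\sigma^2,\qquad E(e^{su_t}\mid\mathcal F_{t-1})\le e^{K\sigma^2s^2/2}.
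$$

**Assumption 2.** There is a nonrandom positive semidefinite matrix $\Sigma$ such that, for every nonrandom vector $v$, interval $I$ and $z>0$,

$$
\Pr\Big\{|v'(G_I-\Sigma)v|>K\big(\sqrt{z/|I|}+z/|I|\big)\,v'\Sigma v\Big\}\le2e^{-z}.
$$

**Assumption 3.** The matrix $\Sigma_{ZZ}$ is nonsingular, and $\omega_j^2=\Sigma_{jj}-\Sigma_{jZ}\Sigma_{ZZ}^{-1}\Sigma_{Zj}>0$ for $j\notin Z$. Let $R$ be the partial correlation matrix of the candidates given the controls, computed from $\Sigma$. For some $M$ with $M/k\to\infty$, every principal submatrix of $R$ of order at most $M$ has smallest eigenvalue at least $\phi$.

Assumption 1 allows bounded conditional heteroskedasticity. It is the only restriction on the dependence between errors and regressors. Assumption 2 concerns the marginal law of the regressors, and $\Sigma$ is unknown to the investigator.

Assumption 2 holds for centred stationary linear processes with independent, standardised, uniformly sub Gaussian scalar innovations, provided that the spectral density is bounded above by a constant multiple of the covariance matrix $\Sigma$. Indeed, $\sum_{t\in I}(v'x_t)^2$ is then a quadratic form in the innovations whose matrix $B$ satisfies $\|B\|\le Cv'\Sigma v$ and $\|B\|_F\le C\sqrt{|I|}\,v'\Sigma v$. By the Hanson–Wright inequality, its deviation from its mean is at most $C(\|B\|_F\sqrt z+\|B\|z)$ with probability at least $1-2e^{-z}$ (Rudelson and Vershynin, 2013).

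Assumption 3 imposes no upper eigenvalue bound. With $Z=\varnothing$, it holds for every standardised factor design $\Sigma=\Lambda\Lambda'+\Psi$ with $\lambda_{\min}(\Psi)\ge\phi$. This includes the unequal loading example in which the dominance condition of KSV fails.

These assumptions are not nested with those of KSV. They permit heavier tails and need mixing only for pairs of candidates. Their main eigenvalue condition covers only one proxy at a time.

### 3.2 True model recovery

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\widehat\sigma/\sigma\to_p1$, and*

$$
\kappa^2:=\frac{(k+\log n)\log n}{\theta^2T}\longrightarrow0 .\tag{5}
$$

*Fix $\delta>\phi^{-2}$ and $\eta>0$. If*

$$
\min_{s\in S\setminus Z}\omega_s|\beta_s|\ \ge\ (1+\eta)\frac{\sigma}{\sqrt{T_1}}\left(\frac{\sqrt{2\delta\log n}}{\phi}+\sqrt{\frac{2\log k}{\phi}}\right),\tag{6}
$$

*then $\Pr(\widehat S=S)\to1$. With probability tending to one, BMT-F uses a number of arithmetic operations polynomial in $n$, $T$ and $\log(2+\beta'\Sigma\beta/\sigma^2)$.*

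With fixed $\theta$, the procedure needs neither $k$ nor the signal sizes. The next two results identify the exact boundary in the equicorrelated design. When $\pi>0$, every inactive candidate in this design is a proxy.

**Corollary 1.** *Let $Z=\varnothing$. Suppose that Assumptions 1–2 hold with $\Sigma=(1-\pi)I_n+\pi\mathbf 1\mathbf 1'$, where $\pi\in[0,1)$ may depend on $T$. Let $k=o(n)$, $(k+\log n)\log n=o(T)$ and $\widehat\sigma/\sigma\to_p1$. Run BMT-F with the cross sectional average of the candidates appended as a control. For each $\eta>0$, there are fixed $\theta$ and $\delta$, depending only on $\eta$, such that exactly the signals are selected with probability tending to one whenever*

$$
\sqrt{1-\pi}\,\min_{s\in S}|\beta_s|\ge(1+\eta)\tau^* .
$$

The use of an average to absorb a common factor follows Pesaran (2006). The converse below is known in substance from the literature cited in the Introduction and from Wang et al. (2010). We prove it in the form needed here.

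**Proposition 1.** *Let the $x_t$ be independent $N(0,\Sigma)$, with $\Sigma$ as in Corollary 1. Let the errors be independent $N(0,\sigma^2)$ and independent of all regressors. Draw $S$ uniformly among sets of size $k\le n/2$, and give every signal the coefficient $\tau>0$. Every procedure has probability of exact recovery tending to zero in either of the following cases:*

*(a) $\log n=o(T)$ and $\sqrt{1-\pi}\,\tau\le(1-\eta)\tau^*$ for some fixed $\eta>0$;*

*(b) $\pi=0$, $k\le n^{1-c}$ for some fixed $c>0$, $k\log n/T\to\infty$ and $\tau=O(\sigma\sqrt{\log n/T})$.*

Thus the constant in Corollary 1 cannot be lowered. When $k\le n^{1-c}$, the sparsity scale $T/\log n$ cannot be enlarged at this signal strength.

**Remark 1.** The estimate $\widehat\sigma$ may use the whole sample. Suppose that $E(u_t^2\mid\mathcal F_{t-1})=\sigma^2$ and that a bound $\bar\sigma\in[\sigma,C\sigma]$ is available. Run $\operatorname{Search}(G,g)$ with $\bar\sigma$ in place of $\widehat\sigma$. By Lemma 1(a), applied as in Step 2 of the proof of Theorem 1, its output satisfies $\|b-\beta\|_G=O_p(\sigma\sqrt{k\log n/T})=o_p(\sigma)$. Its root mean squared residual on $I_1$ is therefore a suitable $\widehat\sigma$.

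### 3.3 Post selection inference

**Theorem 2.** *Under the conditions of Theorem 1, suppose also that $E(u_t^2\mid\mathcal F_{t-1})=\sigma^2$. For every nonrandom sequence of vectors $a$ with $a_S\ne0$,*

$$
\frac{\sqrt{T_1}\,a'(\widehat\beta-\beta)}{\widehat\sigma\,(a'P_{\widehat S}\,a)^{1/2}}\xrightarrow{d}N(0,1),
\qquad
\frac{a'P_{\widehat S}\,a}{a_S'\Sigma_{SS}^{-1}a_S}\to_p1 .
$$

If $\theta\to0$ slowly enough for (5), the asymptotic variance is $\sigma^2a_S'\Sigma_{SS}^{-1}a_S/T$. This is the variance of least squares on the true model under strict exogeneity. The result depends on (6) and does not cover arbitrarily small coefficients.

### 3.4 Comparison with least squares selection

Fix $\rho,\gamma\in(0,1)$. Let $x_{1t},\ldots,x_{n-1,t}$ be independent stationary Gaussian AR(1) processes with mean zero, variance one and coefficient $\rho$. Let $(u_t)$ and $(e_t)$ be independent standard Gaussian white noises, independent of these processes, and set

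$$
x_{nt}=\gamma u_{t-1}+\sqrt{1-\gamma^2}\,e_t .\tag{7}
$$

Take $Z=\varnothing$ and $S=\{1,\ldots,k\}$ with $k<n$. Assumptions 1–3 hold with $\Sigma=I_n$ and $\sigma=\phi=1$. The martingale, mixing and tail assumptions of KSV also hold. There are no proxies, and candidate $n$ is a noise variable in their classification.

**Theorem 3.** *In this model, let $k/\sqrt T\to\infty$ and $(k+\log n)\log n=o(T)$. The conventional full sample $t$ ratio of candidate $n$, given the true model, satisfies*

$$
t_{n\mid S}=-(1+o_p(1))\,\gamma\rho k/\sqrt T .
$$

*Moreover:*

*(a) If $\liminf\gamma\rho k/\sqrt{2\delta T\log n}>1$, then BMT with exponent $\delta$ selects $S$ with probability tending to zero, whatever the signal coefficients.*

*(b) If $|\beta_1|\le(1-\eta)\gamma\rho k/T$ for some fixed $\eta>0$, then replacing signal $1$ by candidate $n$ lowers the residual sum of squares with probability tending to one. Hence best subset selection with known $k$ is inconsistent. So is minimisation of any criterion that is strictly increasing in the residual sum of squares at each model size.*

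For example, take $n=T^2$, $k=\lfloor T^{0.9}\rfloor$ and all signal coefficients equal to $T^{-1/4}$. BMT fails for every fixed $\delta$, and so do best subset selection and BIC. BMT-F succeeds for every fixed $\delta>1$ and fixed $\theta$.

## 4. Concluding Remarks

Feedback imposes a square root limit on the number of signals that least squares selection can handle at the optimal signal strength. Under Assumptions 1–3, a correction based on the time ordering of the sample removes this limit. In uncorrelated and equicorrelated designs, it restores the exact recovery boundary of the strictly exogenous problem.

We do not claim that the dependence of (6) on $\phi$ is optimal. The results are asymptotic, and we have not examined the finite sample cost of dividing the sample. Extensions to heavy tails and to drifting second moments remain open.

## Appendix A. Theoretical Derivations

Throughout, $k_*=k+\log n$.

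### A.1 Technical Lemmas

The first lemma is deterministic. It shows that selection mistakes depend on a perturbation only through the space

$$
V_A=\{v\in\mathbb R^{A\cup S}:(Hv)_{A\cap S}=0\}.
$$

This space has dimension $|\Delta_A|$ whenever $H$ is positive definite on $\mathbb R^{A\cup S}$.

**Lemma 1.** *Fix $0<q<\phi$ and $K_1>0$. There are $c,C>0$, depending only on $(q,\phi,K_1)$, with the following property. Let $T\ge1/c$ and $M\ge Ck$. Let $H$ be positive semidefinite, with $\max_jH_{jj}\le1+c$ and $\|v\|_H^2\ge(\phi-c)\|v\|^2$ for all $M$ sparse $v$. Suppose that*

$$
h=Hb^\circ+\zeta+\psi,\qquad b^\circ\in\mathbb R^S,\qquad\zeta_S=0,\qquad\|\zeta\|_\infty\le q\lambda,
$$

*and that $|v'\psi|\le K_1\sqrt k\,\lambda\|v\|_H$ for all $M$ sparse $v$. Let $(A,b)=\operatorname{Search}(H,h)$.*

*(a) All required inverses exist, every visited set has at most $Ck$ elements, and each level has at most $CkT$ moves. Moreover, $\|b-b^\circ\|_H\le C\sqrt k\,\lambda$.*

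*(b) If also $|b_s^\circ|\ge\lambda/q$ for all $s\in S\setminus Z$, then*

$$
\lambda|\Delta_A|^{1/2}+\operatorname{dist}_H(b^\circ,\mathbb R^A)\le C\sup\{|v'\psi|:v\in V_A,\ \|v\|_H\le1\}.
$$

*Proof.* Put $\nu=1+c$ and $\phi'=\phi-c$, and choose $c$ so that $\nu q<\phi'$. Let $H_{jj\mid A}\le H_{jj}$ denote a Schur complement. The gain of $j$ is $(h-Hb^A)_j^2/H_{jj\mid A}$, and its loss is $(b_j^A)^2H_{jj\mid A\setminus\{j\}}$. Stability at $\mu$ therefore implies

$$
|(h-Hb^A)_j|\le\nu\mu\quad(j\notin A),\qquad |b_j^A|\ge\mu/\nu\quad(j\in A\setminus Z).\tag{8}
$$

Also $(h-Hb^A)_A=0$.

Let $A$ be stable at $\mu\ge\lambda$, with $|A\cup S|<M$, and put $e=b^A-b^\circ$. Then

$$
\|e\|_H^2=e'(Hb^A-h)+e'\zeta+e'\psi .
$$

Only $S\setminus A$ contributes to the first term, which is at most $\nu\mu\sqrt k\,\|e\|$. Only $A\setminus S$ contributes to the second. There $|\zeta_j|\le q\mu\le\nu q|e_j|$, so $|e'\zeta|\le(\nu q/\phi')\|e\|_H^2$. The third term is at most $K_1\sqrt k\,\mu\|e\|_H$. Hence $\|e\|_H\le C\sqrt k\,\mu$.

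By (8), $|A\setminus S|\le\nu^2\|e\|^2/\mu^2$. For any $A$,

$$
Q(A)-Q(b^\circ)=\|e\|_H^2-2e'(\zeta+\psi).\tag{9}
$$

Thus such a stable set satisfies $|A|\le C_1k$ and $Q(A)-Q(b^\circ)\le C_1k\mu^2$.

Now let $A$ be any set with $|A\cup S|\le M$. Since $q^2<\phi'$, identity (9) gives

$$
Q(A)-Q(b^\circ)\ge-\lambda^2\big(q\sqrt{|A|/\phi'}+K_1\sqrt k\big)^2\ge-\lambda^2(p|A|+C_2k)
$$

for some constant $p<1$. Consequently,

$$
J_\mu(A):=Q(A)-Q(b^\circ)+\mu^2|A|\ge\mu^2\{(1-p)|A|-C_2k\}.
$$

Each level $\mu$ after the first starts from a set stable at $2\mu$, where $J_\mu\le5C_1k\mu^2$. Every move lowers $J_\mu$, and every admission lowers it by more than $\mu^2/T$.

A move changes the size by one. For $M/k$ large enough, induction over the moves therefore gives $|A|\le(5C_1+C_2)k/(1-p)$ and $|A\cup S|<M$ throughout. Each level has at most $(5C_1+C_2)kT$ admissions, and deletions exceed admissions by at most $C_1k$. This proves (a).

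For (b), let $A$ be the output. Let $v$ be the residual of $e=b-b^\circ$ after $H$ orthogonal projection on $\mathbb R^{A\cap S}$. Then $v\in V_A$, $v_j=e_j$ on $\Delta_A$, and

$$
\|v\|_H^2=v'He=\sum_{s\in S\setminus A}v_s(Hb-h)_s+\sum_{j\in A\setminus S}v_j\zeta_j+v'\psi .
$$

On $S\setminus A$ we have $|v_s|=|b_s^\circ|\ge\lambda/q$. On $A\setminus S$ we have $|v_j|\ge\lambda/\nu$. By (8), the two sums together are at most $\nu q\|v\|^2$. Therefore

$$
(1-\nu q/\phi')\|v\|_H^2\le|v'\psi|.
$$

Every coordinate of $v$ in $\Delta_A$ has magnitude at least $\lambda/\nu$, so $\lambda|\Delta_A|^{1/2}\le C\|v\|_H$. Finally, $b^\circ+v\in\mathbb R^A$, so $\operatorname{dist}_H(b^\circ,\mathbb R^A)\le\|v\|_H$. ∎

**Lemma 2.** *Under Assumption 2, the following bounds hold with probability tending to one. For every set $U$, all $v,w\in\mathbb R^{S\cup U}$ and every $I\in\{I_0,I_1,B_1,\ldots,B_L\}$,*

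$$
|v'(G_I-\Sigma)w|\le C(\epsilon+\epsilon^2)\|v\|_\Sigma\|w\|_\Sigma,\qquad\epsilon^2=\frac{k_*+|U|\log n}{|I|}.
$$

*For all $t$, $j$ and $v\in\mathbb R^{S\cup\{j\}}$, we also have $(v'x_t)^2\le C(k_*+\log T)\|v\|_\Sigma^2$.*

*Proof.* By Assumption 2, each $G_I$ vanishes almost surely on the null space of $\Sigma$, so we may work modulo that space. The $\Sigma$ unit sphere of $\mathbb R^{S\cup U}$ has a $1/4$ net with at most $9^{k+|U|}$ points. The norm of a symmetric form is at most twice its largest absolute value on this net.

Apply Assumption 2 with $z=4(k_*+|U|\log n)$. The total failure probability is at most

$$
2(L+2)\sum_{j\ge0}n^j9^{k+j}e^{-4(k_*+j\log n)}\to0 .
$$

For the last claim, use the same argument with $I=\{t\}$, $|U|=1$ and $z=8k_*+\log T$. ∎

**Lemma 3.** *Under Assumption 1, let $a_t$ be $\mathcal F_{t-1}$ measurable. For nonrandom $V,z>0$,*

$$
\Pr\Big\{\Big|\sum_ta_tu_t\Big|>z\sigma\sqrt V,\ \sum_ta_t^2\le V\Big\}\le2e^{-z^2/(2K)}.
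$$

*If the event also requires $\max_t|a_t|\le\epsilon\sqrt V/z$, where $\epsilon\le1$, the bound can be replaced by $2e^{-(1-C\epsilon)z^2/2}$.*

*Proof.* The process $\exp\{\sum_t(sa_tu_t-K\sigma^2s^2a_t^2/2)\}$ is a nonnegative supermartingale. Apply Markov's inequality with $s=\pm z/(K\sigma\sqrt V)$.

For $|s|\sigma\le1$, Taylor's formula and the sub Gaussian bound give

$$
E(e^{su_t}\mid\mathcal F_{t-1})\le1+\tfrac12\sigma^2s^2+C|s\sigma|^3\le\exp\{\tfrac12\sigma^2s^2(1+C|s|\sigma)\}.
$$

For the second claim, replace each weight exceeding $\epsilon\sqrt V/z$ in magnitude by zero. Then repeat the argument with $1+C\epsilon$ in place of $K$ and with $s=\pm z/(\sigma\sqrt V)$. ∎

For the reverse pass, put $\xi_i=g_i-G_i\beta=\ell^{-1}\sum_{t\in B_i}x_tu_t$. Given $W$, define

$$
N_i=P_W(\Gamma-G_i),\qquad m_W=\sum_{i=1}^LN_1\cdots N_{i-1}P_W\xi_i,\qquad d_W=\operatorname{dist}_\Gamma(\beta,\mathbb R^W).
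$$

Empty products equal the identity. Write $|a|_W=\sup\{a'v:v\in\mathbb R^W,\ \|v\|_\Gamma\le1\}$.

**Lemma 4.** *Suppose that $\Gamma$ is positive definite on $\mathbb R^{S\cup W}$. Suppose also that, for some $\epsilon\le1/2$, we have $|v'(\Gamma-G_i)w|\le\epsilon\|v\|_\Gamma\|w\|_\Gamma$ for all $i$ and all $v,w\in\mathbb R^{S\cup W}$.*

*(a) For every $b\in\mathbb R^W$, there is $f\in\mathbb R^{S\cup W}$ such that*

$$
F_1^W\circ\cdots\circ F_L^W(b)-\beta=m_W+f,\qquad\|f\|_\Gamma\le\epsilon^L\|b-\beta\|_\Gamma+2d_W .
$$

*(b) For every vector $a$, we have $a'm_W=\sum_ta_tu_t$ with $\sum_ta_t^2\le2|a|_W^2/\ell$. If $W$ is nonrandom and $a$ is a function of $(\Gamma,G)$, then $a_t$ is $\mathcal F_{t-1}$ measurable.*

*Proof.* For $v\in\mathbb R^{S\cup W}$, we have $N_iv\in\mathbb R^W$ and $\|N_iv\|_\Gamma=|(\Gamma-G_i)v|_W\le\epsilon\|v\|_\Gamma$.

Let $\beta^W=P_W\Gamma\beta$ be the $\Gamma$ orthogonal projection of $\beta$ on $\mathbb R^W$, and let $d=\beta-\beta^W$. Then $P_W\Gamma d=0$ and $\|d\|_\Gamma=d_W$. For $e\in\mathbb R^W$, we have $P_W\Gamma e=e$, and hence

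$$
F_i^W(\beta^W+e)-\beta^W=N_ie-N_id+P_W\xi_i .
$$

Composing these identities gives the decomposition in (a), with

$$
f=N_1\cdots N_L(b-\beta^W)-\sum_{i=0}^LN_1\cdots N_i\,d .
$$

The bound follows because $\|b-\beta^W\|_\Gamma\le\|b-\beta\|_\Gamma$.

For (b), set $w_i=P_WN_{i-1}'\cdots N_1'a\in\mathbb R^W$, and $a_t=w_i'x_t/\ell$ for $t\in B_i$. The vector $w_i$ involves only blocks before $B_i$, which gives measurability. For $v\in\mathbb R^W$, we have $w_i'\Gamma v=a'N_1\cdots N_{i-1}v$. Thus $\|w_i\|_\Gamma\le\epsilon^{i-1}|a|_W$, and

$$
\sum_ta_t^2=\frac1\ell\sum_iw_i'G_iw_i\le\frac{1+\epsilon}{1-\epsilon^2}\cdot\frac{|a|_W^2}{\ell}\le\frac{2|a|_W^2}{\ell}.\qquad∎
$$

### A.2 Proof of Theorems

#### A.2.1 Proof of Theorem 1

BMT-F is equivariant under changes of basis of the controls, subtraction of combinations of controls from candidates, and rescaling of candidates. These operations preserve the span of the regressors in every $A\supseteq Z$, and they preserve Assumptions 1–2. We may therefore assume that $\Sigma=I_{|Z|}\oplus R$ and $\omega_j=1$. Then $\Sigma$ has unit diagonal, and $\|v\|_\Sigma^2\ge\phi\|v\|^2$ for all $M$ sparse $v$.

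Reduce $M$, if necessary, so that $M/k\to\infty$ and $\kappa^2M/k\to0$. Then $(k_*+M\log n)/(\theta T)\to0$. On the event in Lemma 2, the norms defined by $\Gamma$, $G$ and $\Sigma$ agree within a factor $1+o(1)$ on all $3M$ sparse vectors. Both $\Gamma$ and $G$ thus meet the matrix conditions of Lemma 1. Also $\lambda\asymp\sigma\sqrt{\log n/T}$ with probability tending to one.

We will apply Lemma 3 with the event in Lemma 2 supplying the bounds on the weights. No conditioning on that event is involved. To bound a linear form on a $\Gamma$ unit sphere of dimension $m$, we use a $1/2$ net of at most $5^m$ points, chosen as a function of $\Gamma$. The supremum is at most twice the maximum over the net. Quantities involving a singular inverse are set to zero.

**Step 1: an oracle with predictable weights.** Define

$$
b^\circ=\beta+P_S\xi,\qquad\zeta=\xi-\Gamma P_S\xi .
$$

Then $\Gamma\beta+\xi=\Gamma b^\circ+\zeta$ and $\zeta_S=0$.

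Let $\iota_j$ denote a coordinate vector. For $j\notin S$, we have $\zeta_j=v'\xi$, where $v=\iota_j-P_S\Gamma\iota_j$ and $\|v\|_\Gamma^2\le1+o(1)$. For $s\in S$, we have $b_s^\circ-\beta_s=v'\xi$, where $v=P_S\iota_s$ and $\|v\|_\Gamma^2\le\phi^{-1}+o(1)$.

In both cases $v$ depends only on $\Gamma$, so the weights $a_t=v'x_t/T_1$, $t\in I_1$, are predictable. By Lemma 2,

$$
\sum_ta_t^2=(1+o(1))\frac{\|v\|_\Gamma^2}{T_1},\qquad
\max_ta_t^2\le\frac{C(k_*+\log T)}{T^2}=o\Big(\frac1{T\log n}\Big).
$$

Apply the second part of Lemma 3 and a union bound. For every fixed $\eta'>0$, with probability tending to one,

$$
\|\zeta\|_\infty\le(1+\eta')\sigma\sqrt{\frac{2\log n}{T_1}},\qquad
\|b^\circ-\beta\|_\infty\le\sigma\,\frac{\sqrt{2\log k}+\eta'\sqrt{\log n}}{\sqrt{\phi T_1}} .
$$

Fix $q$ with $\max\{\delta^{-1/2},\phi/(1+\eta)\}<q<\phi$, and take $\eta'$ small. Together with (6), these bounds give

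$$
\|\zeta\|_\infty\le q\lambda,\qquad\min\{|b_s^\circ|,|\beta_s|\}\ge\lambda/q\quad(s\in S\setminus Z).\tag{10}
$$

The first part of Lemma 3, applied over a net in $\mathbb R^S$ with $z^2=Ck_*$, also gives

$$
\|P_S\xi\|_\Gamma=|\xi|_S\le C\sigma\sqrt{k_*/T}\le C\lambda\sqrt{k_*/\log n}\le C\sqrt k\,\lambda\tag{11}
$$

with probability tending to one.

**Step 2: the initial search.** Write $g=G\beta+\zeta+\Gamma P_S\xi$. Apply Lemma 1 with $H=G$, with $\beta$ in the role of $b^\circ$, and with $\psi=\Gamma P_S\xi$. By (11), $|v'\psi|\le C\lambda\sqrt{k_*/\log n}\,\|v\|_G$ for all $M$ sparse $v$. Hence $\|b_0-\beta\|_\Gamma\le C\sqrt k\,\lambda$. Moreover, for some constant $C_0$, the set $A_0$ belongs to the nonrandom class

$$
\mathcal N=\{W\supseteq Z:\ |\Delta_W|\log n\le C_0k_*\}.
$$

Fix this $C_0$. Eventually $|S\cup W|\le M$ for all $W\in\mathcal N$.

**Step 3: uniform bounds over $\mathcal N$.** From now on, $V_A$ is defined with $H=\Gamma$. Let $W\in\mathcal N$ and $|U|\le M$. Lemma 2 gives

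$$
|v'(\Gamma-G)w|\le C\sqrt{\frac{k_*+|U|\log n}{\theta T}}\,\|v\|_\Gamma\|w\|_\Gamma
\qquad(v\in\mathbb R^{S\cup U},\ w\in\mathbb R^{S\cup W}).\tag{12}
$$

Since $\ell\asymp\theta T/\log n$, we have $k_*/\ell\le C\kappa^2$. Lemma 2 thus also verifies the hypothesis of Lemma 4 for every $W\in\mathcal N$, with $\epsilon=C\kappa$.

We claim that, with probability tending to one, the following hold for all $A,W\in\mathcal N$ and all $v\in V_A$ with $\|v\|_\Gamma\le1$:

$$
|v'\xi|\le C\lambda|\Delta_A|^{1/2},\tag{13}
$$

$$
\|m_W\|_\Gamma\le C\lambda\sqrt{k_*/\theta},\tag{14}
$$

$$
|v'(\Gamma-G)m_W|\le C\kappa\lambda\,(|\Delta_A|+|\Delta_W|)^{1/2}.\tag{15}
$$

If $A=S$, then $V_A=\{0\}$, so (13) and (15) are trivial.

For (13), there are at most $n^j$ sets with $|\Delta_A|=j\geq1$, and each has a net of at most $5^j$ points. Apply Lemma 3 with $V=C/T$ and $z^2=Cj\log n$, and sum over $j$.

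For (14), take $a=\Gamma w$, where $w$ ranges over a net of the unit sphere of $\mathbb R^W$. Then $|a|_W=1$, and there are at most $e^{Ck_*}$ pairs $(W,w)$. Lemmas 4(b) and 3 give $\|m_W\|_\Gamma\le C\sigma\sqrt{k_*/\ell}$, which implies (14).

For (15), fix $(A,W)$ and take $a=(\Gamma-G)v$, where $v$ is a net point of $V_A$. By (12) with $U=\Delta_A$, we have $|a|_W^2\le Ck_*/(\theta T)$. The weights in Lemma 4(b) are predictable and satisfy

$$
\sum_ta_t^2\le\frac{Ck_*}{\theta T\ell}\le\frac{C\kappa^2}{T}.
$$

There are at most $n^{i+j}5^j$ triples $(W,A,v)$ with $|\Delta_W|=i$ and $|\Delta_A|=j$. Apply Lemma 3 with $z^2=C(i+j)\log n$, and sum over $i\ge0$ and $j\ge1$. This proves the claim.

The rest of the proof is deterministic on the intersection of these events. In particular, it applies to sets selected using the whole sample.

**Step 4: the iterates stay in $\mathcal N$.** We show by induction that

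$$
A_r\in\mathcal N,\qquad\|b_r-\beta\|_\Gamma\le C\sqrt k\,\lambda,\tag{16}
$$

with a constant independent of $r$. Step 2 covers $r=0$.

Assume (16) for $r-1$, and put $W=A_{r-1}$. Since $d_W\le\|b_{r-1}-\beta\|_\Gamma$, Lemma 4(a) and (14) give $\|\widetilde b_r-\beta\|_\Gamma\le C\lambda\sqrt{k_*/\theta}$. By (4), the search in round $r$ has

$$
h=\Gamma b^\circ+\zeta+\psi_r,\qquad\psi_r=(\Gamma-G)(\widetilde b_r-\beta).
$$

For $|U|\le M$ and $v\in\mathbb R^{S\cup U}$, bound (12) gives

$$
|v'\psi_r|\le C\kappa\lambda\,(k_*/\log n+|U|)^{1/2}\,\|v\|_\Gamma .\tag{17}
$$

Because $\kappa^2M/k\to0$, this is eventually at most $\sqrt k\,\lambda\|v\|_\Gamma$. Lemma 1 therefore applies with $K_1=1$, and its constants do not depend on the constant in (16).

Part (a) and (11) give the second assertion in (16). Part (b), together with (17) for $U=\Delta_{A_r}$, gives

$$
|\Delta_{A_r}|\le C\kappa^2\big(k_*/\log n+|\Delta_{A_r}|\big).
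$$

Since $\kappa\to0$, it follows that $A_r\in\mathcal N$.

**Step 5: contraction.** Let $E_r=\lambda|\Delta_{A_r}|^{1/2}+d_{A_r}$. Then $E_0\le C\sqrt k\,\lambda$. For $r\ge1$, write $A=A_r$ and $W=A_{r-1}$.

Let $w$ be the residual of $b^\circ-\beta=P_S\xi$ after $\Gamma$ orthogonal projection on $\mathbb R^{A\cap S}$. Then $w\in V_A\cap\mathbb R^S$ and $\|w\|_\Gamma^2=w'\Gamma P_S\xi=w'\xi$. By (13),

$$
d_A\le\operatorname{dist}_\Gamma(b^\circ,\mathbb R^A)+\|w\|_\Gamma\le\operatorname{dist}_\Gamma(b^\circ,\mathbb R^A)+C\lambda|\Delta_A|^{1/2}.
$$

Lemma 1(b) now gives

$$
E_r\le C\sup\{|v'\psi_r|:v\in V_A,\ \|v\|_\Gamma\le1\}.
$$

By Lemma 4(a), $\psi_r=(\Gamma-G)m_W+(\Gamma-G)f$. Bound the first part by (15), and the second by (12) with $U=\Delta_A$. The result is

$$
E_r\le C\kappa\big\{E_r+E_{r-1}+(C\kappa)^L\sqrt k\,\lambda\big\}.
$$

Since $\kappa\to0$ and $L\ge\log n$, eventually

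$$
E_r\le e^{-2}E_{r-1}+n^{-2}\sqrt k\,\lambda\qquad\text{for every }r\geq1 .
$$

Thus $E_r\le Cn^{-2}\sqrt k\,\lambda<\lambda$ for $r\ge L$. A single selection mistake would give $E_r\ge\lambda$. Hence $A_L=A_{L+1}=S$.

For the running time, the decomposition of $h$ bounds every gain at $Z$ by $C(\beta'\Sigma\beta+k\lambda^2)$. Each of the $L+2$ searches therefore has $O\{\log T+\log(2+\beta'\Sigma\beta/\sigma^2)\}$ levels. By Lemma 1(a), each level has $O(kT)$ moves. Each move and each reverse pass takes polynomial time. ∎

#### A.2.2 Proof of Corollary 1

Appending the average $\bar x_t$ with coefficient zero preserves Assumptions 1–2. By symmetry, the population residual of $x_{jt}$ on $\bar x_t$ is $x_{jt}-\bar x_t$. These residuals have second moment matrix $(1-\pi)(I_n-\mathbf 1\mathbf 1'/n)$ under $\Sigma$.

Thus $\omega_j^2=(1-\pi)(1-1/n)$. Every principal submatrix of $R$ of order at most $M$ has smallest eigenvalue at least $1-M/n$. Choose $M$ with $M/k\to\infty$ and $M/n\to0$. Assumption 3 then holds eventually for every fixed $\phi<1$.

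Take $\delta=\phi^{-3}$. With $\eta'$ in place of $\eta$, the right side of (6) is at most

$$
(1+\eta')\,\phi^{-5/2}(1-2\theta)^{-1/2}(1+o(1))\,\tau^* .
$$

Choose $\phi$ close to one and $\theta,\eta'$ small, and apply Theorem 1. ∎

#### A.2.3 Proof of Proposition 1

For (a), the probability of exact recovery is maximised by the posterior mode. This mode minimises $\|y-\tau\sum_{j\in A}x_j\|^2$ over $|A|=k$, where $y$ and $x_j$ now denote observation columns.

Write $x_j=\sqrt\pi\,e_0+\sqrt{1-\pi}\,e_j$, with independent standard Gaussian vectors $e_0,\ldots,e_n$. Put $\tau_1=\tau\sqrt{1-\pi}$ and $z_j=u'e_j/\|u\|$. The $z_j$ are independent standard Gaussian variables. Exchanging $s\in S$ for $j\notin S$ changes the objective by

$$
-2\tau_1\|u\|(z_j-z_s)+\tau_1^2\|e_s-e_j\|^2 .
$$

Choose $j$ to maximise $z_j$ and $s$ to minimise $z_s$. Then $z_j-z_s=(1+o_p(1))(\sqrt{2\log n}+\sqrt{2\log k})$. Also $\|u\|=(1+o_p(1))\sigma\sqrt T$. Since $\log n=o(T)$, we have $\|e_s-e_j\|^2=(2+o_p(1))T$ uniformly over pairs.

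The change is therefore $2T\tau_1\{\tau_1-\tau^*+o_p(\tau^*)\}$. This is negative with probability tending to one, so the posterior mode is not $S$.

For (b), the Gaussian entropy bound shows that the mutual information between $S$ and the data is at most $(T/2)\log(1+k\tau^2/\sigma^2)=o(k\log n)$. Since $\log\binom nk\ge ck\log n$, Fano's inequality completes the proof. ∎

#### A.2.4 Proof of Theorem 2

On the event in the proof of Theorem 1, $A_L=A_{L+1}=S$ and $d_S=0$. By (4) and Lemma 4(a),

$$
\widehat\beta-\beta=P_S\xi+P_S(\Gamma-G)(m_S+f),\qquad\|f\|_\Gamma\le Cn^{-2}\sqrt k\,\lambda=o(\sigma/\sqrt T).
$$

Let $v=P_Sa/(a'P_Sa)^{1/2}$. This vector depends only on $\Gamma$, and $\|v\|_\Gamma=1$. Then

$$
\frac{a'(\widehat\beta-\beta)}{(a'P_Sa)^{1/2}}=v'\xi+v'(\Gamma-G)m_S+v'(\Gamma-G)f .
$$

By (12) and Lemmas 4(b) and 3, the second term is $O_p(\kappa\sigma/\sqrt T)$. The third is $o_p(\sigma/\sqrt T)$.

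The variable $\sqrt{T_1}\,v'\xi/\sigma$ is a martingale sum in $u_t/\sigma$, with predictable weights $a_t=v'x_t/\sqrt{T_1}$. By Lemma 2, $\sum_ta_t^2=v'Gv\to_p1$ and $\max_ta_t^2\to_p0$. Set the weights to zero once their running sum of squares exceeds two. With probability tending to one, this changes nothing.

The conditional fourth moments of $u_t/\sigma$ are bounded, so the conditional Lindeberg condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the normal limit. The variance comparison follows from Lemma 2 with $U=\varnothing$. ∎

#### A.2.5 Proof of Theorem 3

Let $A$ be $S$ or $S\setminus\{1\}$. Let $X_A$ be its full sample data matrix, $\Pi_A$ the projection on its columns, and $M_A=I_T-\Pi_A$. Let $D$ be the $T\times T$ lag matrix, which has zero trace and norm one.

By (7), the column $x_n$ equals $\gamma Du+w$. Here $w$ is centred Gaussian, is independent of $(u,X_S)$, and has covariance at most $I_T$. Given $X_S$, the variable $x_n'M_Au$ therefore has variance $O(T)$ and mean

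$$
\gamma\operatorname{tr}(D'M_A)=-\gamma\operatorname{tr}\{(X_A'X_A)^{-1}X_A'D'X_A\}.
$$

The net argument in Lemma 2 gives $\|X_A'X_A/T-I\|=o_p(1)$, and hence $\|X_A'D'X_A/T\|=O_p(1)$. The trace of $X_A'D'X_A/T$ is a sum of $|A|$ independent sample autocovariances, so it equals $k(\rho+o_p(1))$. Since $\sqrt T=o(k)$,

$$
x_n'M_Au=-(1+o_p(1))\,\gamma\rho k .\tag{18}
$$

Each of $x_n$ and $u$ is a standard Gaussian vector independent of $X_S$. Thus $x_n'M_Ax_n$ and $u'M_Au$ are both $(1+o_p(1))T$. Adding $x_n$ to the true model lowers the residual sum of squares by $O_p(k^2/T)=o_p(T)$, so the residual variance tends to one. The formula for $t_{n\mid S}$ now follows from (18).

BMT can return $S$ only if $|t_{n\mid S}|$ does not exceed its threshold, which is at most $(1+o(1))\sqrt{2\delta\log n}$. This proves (a).

For (b), take $A=S\setminus\{1\}$, so that $M_Ay=M_A(\beta_1x_1+u)$. Adding signal $1$ lowers the residual sum of squares by

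$$
\big(\beta_1\|M_Ax_1\|+O_p(1)\big)^2\le(1-\eta+o_p(1))^2\,\gamma^2\rho^2k^2/T .
$$

Since $x_n$ is independent of $X_S$, we have $\beta_1x_n'M_Ax_1=O_p(|\beta_1|\sqrt T)=o_p(k)$. By (18), adding candidate $n$ instead lowers the residual sum of squares by $(1+o_p(1))\gamma^2\rho^2k^2/T$. The second reduction is larger with probability tending to one. ∎
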